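# On the Limits of Self-Penalization under Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordan, Liu and Ruan showed that the problem
$$\min_{\beta\ge0,\ f}\ \tfrac12\mathbb E\big[(Y-f(\beta^{1/q}\odot X))^2\big]+\tfrac\lambda2\|f\|_{\mathcal H_q}^2$$
gives independent noise variables a weight of exactly zero. Their experiments suggested that correlation does little harm to this mechanism. We determine, up to constants, how much correlation it tolerates in Gaussian designs when $\lambda$ is small. For the Laplace kernel and a sum of odd powers of $s\ge2$ variables, the threshold is $(\log 1/\lambda)^{-1/2}$. Above it, one noise variable can eliminate every sparse stationary point. For the Gaussian kernel and a linear signal with equal coefficients, the threshold for global minimizers is $e^{-s/4}$, against $s^{-1/2}$ for the Lasso. We also give a bounded example with three variables in which arbitrarily weak dependence destroys exact sparsity.

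## 1 Introduction

Suppose that a response $Y$ depends on the features $X\in\mathbb R^p$ only through a subset $X_S$, and that we want to find $S$. In a linear model, the standard tool is the Lasso,
$$\min_\theta\ \widehat{\mathbb E}[(Y-X^\top\theta)^2]+\gamma\|\theta\|_1 .$$
Its tolerance for correlation is described by the irrepresentable condition (Zhao and Yu, 2006). With $s$ uncorrelated signal variables, the condition holds whenever each noise variable has multiple correlation below $s^{-1/2}$ with $X_S$.

Jordan, Liu and Ruan (2021), henceforth JLR, found a different source of exact zeros. They weight the features in kernel ridge regression (KRR) and minimize
$$F_\lambda(\beta)=\min_f\ \tfrac12\mathbb E\big[(Y-f(\beta^{1/q}\odot X))^2\big]+\tfrac\lambda2\|f\|^2_{\mathcal H_q}\tag{1}$$
over the weights. If the noise is independent of the signal, the derivative in each noise weight is strictly positive near the solution. They call this *self-penalization*.

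For a related metric learning objective, JLR prove that weak dependence is also allowed. For KRR they report numerical evidence of the same kind. In their autoregressive experiments the noise is removed at every correlation tested short of $\pm1$. This paper asks how far the independence assumption for KRR can be relaxed.

One of those experiments illustrates the answer. Let $X$ be Gaussian with $\mathrm{Cov}(X_i,X_j)=\rho^{|i-j|}$, and use the Laplace kernel with small $\lambda$. If $\mathbb E[Y|X]=X_1^3+X_2^3$, as in JLR, we show that the objective is self-penalizing for every $|\rho|<1$. Now move one index, so that $\mathbb E[Y|X]=X_1^3+X_3^3$. Then for **every** $0<|\rho|<1$ and all small $\lambda$, no stationary point is supported on the two signal variables. The same failure occurs for the linear signal $X_1+X_3$, where the irrepresentable condition holds.

Sections 2 and 3 give the setup and the theorems. Section 4 collects tools common to both kernels, and Sections 5 and 6 treat the Laplace and Gaussian kernels. Section 7 passes to finite samples, and Section 8 discusses earlier work.

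### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $X'$ | an independent copy of $X$ |
| $\mathbf e_i$ | the $i$th coordinate vector |
| $\partial_jF$ | the derivative in $\beta_j$, one-sided at zero |
| $\hat g(\omega)$ | $\int e^{-i\omega^\top y}g(y)\,dy$ |
| $L$ | $\log(1/\lambda)$ |

Positive constants $c,C$ may change from line to line. They never depend on $\lambda$ or $p$.

## 2 Problem Setup

The space $\mathcal H_q$ has kernel $\exp(-\|x-x'\|_q^q)$. This is the Laplace kernel for $q=1$ and the Gaussian kernel for $q=2$. We minimize (1) over $\mathcal B=[0,M]^p$, where $M\ge1$ is fixed.

**Assumption 1.** $X$ is a nondegenerate centered Gaussian vector with unit variances.

**Assumption 2.** $Y=f^*(X_S)+\varepsilon$, where $s=|S|\ge2$ and
$$f^*(x)=\sum_{i\in S}\theta_ix_i^d,\qquad \theta_i>0,\quad d\ge 1\text{ odd}.$$
The error $\varepsilon$ is centered, square integrable and independent of $X$.

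**Remark.** Here $S$ is the set of variables in the regression function. Definition 1 of JLR enlarges this set until its complement is independent of it. Our results therefore limit extensions of their theorems and do not contradict them.

Let $\Sigma_S=\mathrm{Cov}(X_S)$, and write
$$X_{S^c}=AX_S+W,\qquad W\sim N(0,\Sigma_W)\text{ independent of }X_S.$$
Let $a_j^\top$ be the rows of $A$, and put $\sigma_j^2=\mathrm{Var}(W_j)$. The multiple correlation of $X_j$ with $X_S$ is $\vartheta_j=(a_j^\top\Sigma_Sa_j)^{1/2}$, so $\sigma_j^2=1-\vartheta_j^2$.

Let $\vartheta$ be the largest canonical correlation between $X_S$ and $X_{S^c}$. For Gaussian vectors it equals the maximal correlation used by JLR. Its definition gives
$$|A^\top z|^2\le\kappa\, z^\top\Sigma_Wz,\qquad \kappa=\|\Sigma_S^{-1}\|\frac{\vartheta^2}{1-\vartheta^2}.\tag{2}$$

A point $\beta\in\mathcal B$ is *stationary* if $\partial_iF_\lambda\le0$ whenever $\beta_i>0$, and $\partial_iF_\lambda\ge0$ whenever $\beta_i<M$. It is *sparse* if $\mathrm{supp}(\beta)\subseteq S$. A sparse point is *$S$-stationary* if these inequalities hold for $i\in S$. The $S$-stationary points do not depend on the noise variables.

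## 3 Main Results

**Definition 1.** The objective *selects $S$* if every global minimizer has support exactly $S$ and satisfies $\partial_jF_\lambda>0$ for all $j\notin S$.

An objective that selects $S$ is self-penalizing near its minimizers, in the sense of JLR's Definition 2. An objective with no sparse stationary point is not self-penalizing on any set.

**Theorem 1A (Laplace kernel).** *Let Assumptions 1 and 2 hold, and let $q=1$. Fix $v\in\mathbb R^S$ with positive entries such that $\Sigma_Sv$ has nonnegative entries. There are $c,C,\lambda_0>0$, depending only on $\Sigma_S,f^*,M,v$, such that for $\lambda\le\lambda_0$:*

1. *If $\vartheta\le c/\sqrt{\log(1/\lambda)}$, the objective selects $S$.*
2. *If some noise variable has $a_j\in\mathbb Rv$ and $\vartheta_j\ge C/\sqrt{\log(1/\lambda)}$, there is no sparse stationary point.*

**Remark.** A suitable $v$ always exists. The minimizer of $v^\top\Sigma_Sv$ over the simplex has $\Sigma_Sv>0$, and a small perturbation makes $v>0$. With one noise variable we have $\vartheta_j=\vartheta$, so the two parts match for every $\Sigma_S$.

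**Theorem 1B (Gaussian kernel).** *Let Assumptions 1 and 2 hold with $\Sigma_S=I$, $d=1$ and $\theta=s^{-1/2}\mathbf 1$, and let $q=2$. There are an absolute constant $c>0$ and $\lambda_0(s,M)>0$ such that for $\lambda\le\lambda_0$:*

1. *If $\vartheta\le ce^{-s/4}$, the objective selects $S$.*
2. *If some noise variable has $a_j\in\mathbb R\theta$ and $\vartheta_j\ge4e^{-s/4}\sigma_j$, no global minimizer is sparse.*

**Remark.** For $s=40$, a correlation of $0.0002$ suffices in part 2. The irrepresentable condition holds up to $0.158$.

JLR use Gaussian designs in their experiments and bounded designs in their proofs. The next example meets their distributional assumption (their Assumption 2). The law of $(X_S,Y)$ and the marginal law of the noise stay fixed as the dependence weakens.

**Theorem 1C (A bounded example).** *Let $q=1$. Let $X_S=(X_1,X_2)$ be uniform on the unit disk, and let $Y=(X_1+X_2)/\sqrt2$. Using an independent coin, set $X_3=Y$ with probability $\vartheta\in(0,1)$, and otherwise let $X_3$ be an independent copy of $Y$. The maximal correlation between $X_3$ and $X_S$ is $\vartheta$. For all $\lambda\le\lambda_0(\vartheta,M)$, there is no sparse stationary point.*

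Thus JLR's weak-dependence result for metric learning (their Theorem 1A′) has no KRR analogue with a tolerance independent of $\lambda$.

### 3.1 Proof outline

For the Laplace kernel, KRR fits $f^*$ almost exactly on an ellipsoid of radius $R=\sqrt{2L}$, and the data outside it have little effect. The proof has three steps.

- Every $S$-stationary point has weights of order $1/R$.
- After rescaling by $R$, the residual converges along subsequences to a distribution that is singular on the boundary of the ellipsoid.
- On this scale the independent part $W_j$ is negligible once $\vartheta_jR$ is large. The singularity then makes the derivative in $\beta_j$ negative.

For the Gaussian kernel, Mehler's formula shows that the optimal signal weights have order $e^{-s/2}$. Relative to the size of the objective's variable part, a noise variable is penalized at a rate of order one. Its correlation rewards it at a rate of order $\vartheta_j^2e^{s/2}$.

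## 4 Self-Penalization of a Correlated Variable

### 4.1 Variational formulas

For a bounded kernel $k$ with integral operator $K$ on $L^2(\mathbb P_X)$, define
$$\Phi[k]=\min_f\Big\{\|f\|_k^2+\frac1\lambda\mathbb E(f^*-f)^2\Big\}=\max_w\big\{2\langle w,f^*\rangle-\langle w,(K+\lambda)w\rangle\big\}.\tag{3}$$
The optimizers are $w=(K+\lambda)^{-1}f^*=(f^*-f)/\lambda$ and $f=Kw$. Hence $\Phi[k]=\langle w,f^*\rangle$. We write $\mathcal N=\|f\|_k^2=\langle w,Kw\rangle$, so that $\mathcal N\le\Phi$.

Put $k_\beta(z)=\exp(-\sum_i\beta_i|z_i|^q)$ and $\Phi(\beta)=\Phi[k_\beta]$. Since $F_\lambda=\frac12\mathbb E\varepsilon^2+\frac\lambda2\Phi$, we work with $\Phi$. The operator $K_\beta$ is continuously differentiable in Hilbert–Schmidt norm. Differentiating its resolvent gives the gradient formula of Ruan, Liu and Jordan (2021):
$$\partial_j\Phi=\mathbb E\big[w(X)w(X')k_\beta(X-X')\,|X_j-X_j'|^q\big].\tag{4}$$

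### 4.2 The derivative at a sparse point

At a sparse point, $w$ is a function of $X_S$. With $\Delta=X_S-X_S'$ and $w'=w(X')$, set
$$\Psi(\xi)=\mathbb E[ww'k_\beta(\Delta)\cos(\xi^\top\Delta)],\qquad D=\mathbb E[ww'k_\beta(\Delta)\Delta\Delta^\top].$$
Products of positive semidefinite kernels are positive semidefinite, so $\Psi\ge0$. Also $\Psi(0)=\mathcal N$.

**Lemma 1.** *At a sparse point, for $j\notin S$,*
$$\partial_j\Phi=\begin{cases}\dfrac2\pi\displaystyle\int_0^\infty\frac{\Psi(0)-e^{-\sigma_j^2u^2}\Psi(ua_j)}{u^2}\,du,&q=1,\\[2ex] 2\sigma_j^2\mathcal N+a_j^\top Da_j,&q=2.\end{cases}$$

*Proof.* Substitute $X_j-X_j'=a_j^\top\Delta+W_j-W_j'$ in (4) and average over $W,W'$. For $q=1$, use $|z|=\frac2\pi\int_0^\infty(1-\cos uz)u^{-2}du$. ∎

One kind of correlation is harmless at any strength.

**Proposition 1.** *Suppose $a_j=a\mathbf e_i$ for some $i\in S$. At any sparse point with $\partial_i\Phi\ge0$ and $\mathcal N>0$, we have $\partial_j\Phi>0$.*

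*Proof.* For $q=2$, we have $\partial_j\Phi=2\sigma_j^2\mathcal N+a^2\partial_i\Phi$. For $q=1$,
$$\partial_j\Phi-|a|\,\partial_i\Phi=\frac2\pi\int_0^\infty(1-e^{-\sigma_j^2u^2})\Psi(ua_j)u^{-2}du>0.\qquad∎$$

### 4.3 Averaging out the noise

For general $\beta$, let $\Omega$ be a random vector whose characteristic function is $k_{\beta_{S^c}}$. It has independent Cauchy coordinates for $q=1$ and is Gaussian for $q=2$. Put $T=\Omega^\top\Sigma_W\Omega$ and $\xi=A^\top\Omega$. By (2), $|\xi|^2\le\kappa T$.

**Lemma 2.** *We have $\Phi(\beta)\ge\Phi[\bar k]$, where $\bar k(z)=k_{\beta_S}(z)\,\mathbb E[e^{-T}\cos(\xi^\top z)]$ is a kernel on $\mathbb R^S$.*

*Proof.* Restrict the maximum in (3) to functions of $X_S$. The conditional expectation of $k_\beta(X-X')$ given $X_S,X_S'$ is $\bar k(\Delta)$. ∎

## 5 The Structure of the Laplace Objective

### 5.1 Rescaling

Let $q=1$ and $R=\sqrt{2L}$. Let $\mathcal E=\{y:y^\top\Sigma_S^{-1}y\le1\}$, which lies in $[-1,1]^s$. At a sparse point put $b=R\beta_S$ and $g(y)=R^{-d}f(Ry)$. Because $f^*$ is homogeneous,
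$$\phi(b):=R^{-2d}\Phi(\beta)=\min_g\Big\{\|g\|_b^2+\int(f^*-g)^2\mu\,dy\Big\}.\tag{5}$$
Here $\|\cdot\|_b$ is the norm associated with $k_b$, and
$$\mu(y)=c_0R^s\exp\big(R^2(1-y^\top\Sigma_S^{-1}y)/2\big)$$
for a constant $c_0>0$. For fixed $\delta\in(0,1)$ and $m$, and large $R$,
$$\mu\ge e^{cR^2}\ \text{ on }(1-\delta)\mathcal E,\qquad \int_{y\notin(1+\delta)\mathcal E}(1+|y|)^m\mu\,dy\le e^{-cR^2}.\tag{6}$$

The rescaled residual is the signed measure $\nu=(f^*-g)\mu\,dy$. It satisfies $g=k_b*\nu$ and
$$\langle g,\varphi\rangle_b=\int\varphi\,d\nu,\qquad \phi=\int f^*d\nu,\qquad \int|\varphi|\,d|\nu|\le\Big(\phi\int\varphi^2\mu\Big)^{1/2}.\tag{7}$$
The first identity holds for $\varphi$ in the kernel's Hilbert space. The last bound is Cauchy–Schwarz.

When all $b_i>0$, put $P_b=\prod_i(\partial_{y_i}+b_i)$. Then
$$\hat k_b(\omega)=\prod_i\frac{2b_i}{b_i^2+\omega_i^2},\qquad \|g\|_b^2=\frac1{(2\pi)^s}\int\frac{|\hat g|^2}{\hat k_b}=\frac{\|P_bg\|_{L^2}^2}{\prod_i2b_i}.\tag{8}$$
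These norms define the same space $\mathcal H$, and they are uniformly equivalent for $b$ in a compact subset of $(0,\infty)^s$. We fix $\zeta\in C_c^\infty$ equal to one on $2\mathcal E$.

**Lemma 3.** *Fix $C_0$. There are $h,c>0$ such that the following holds for large $R$. If (5), posed with a translation invariant kernel $k$, has value at most $R^{C_0}$, then its minimizer satisfies*
$$\|g\|_k^2\,\big(k(0)-k(h\mathbf e_i)\big)\ge c\qquad(i\in S).$$

*Proof.* Choose a cube $J$ and $h>0$ so that $J$ and all $J+h\mathbf e_i$ lie in $\mathcal E/2$. By (6), $g\to f^*$ in $L^2(\mathcal E/2)$. The increment $f^*(\cdot+h\mathbf e_i)-f^*$ is nonzero in $L^2(J)$. Now apply the reproducing kernel bound
$$|g(y+h\mathbf e_i)-g(y)|^2\le2\|g\|_k^2\big(k(0)-k(h\mathbf e_i)\big).\qquad∎$$

**Lemma 4.** *With $Z=\sum_i\xi_i^2/b_i^2$,*
$$e^{-Z}\le\frac{\hat k_b(\omega+\xi)+\hat k_b(\omega-\xi)}{2\hat k_b(\omega)}\le e^{sZ}.$$

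*Proof.* The function $x\mapsto-\log(b_i^2+x^2)$ has first derivative bounded in absolute value by $1/b_i$. Its second derivative lies in $[-2/b_i^2,1/(4b_i^2)]$. Hence
$$\log\hat k_b(\omega\pm\xi)-\log\hat k_b(\omega)=\pm z+r_\pm,\qquad z^2\le sZ,\quad -Z\le r_\pm\le Z/8.$$
Use $1\le\cosh z\le e^{z^2/2}$. ∎

### 5.2 Stationary points and their residuals

The first proposition locates all $S$-stationary points. Its proof is deferred to Appendix A.1.

**Proposition 2.** *For large $R$, every $S$-stationary point satisfies $c\le b_i\le C$ for $i\in S$, and $c\le\|g\|_b^2\le\phi(b)\le C$.*

The second is the source of the failure. Normalize $v$ so that $v^\top\Sigma_Sv=1$, and define
$$\Psi_v(u)=\iint k_b(y-y')\cos\big(u\,v^\top(y-y')\big)\,d\nu(y)\,d\nu(y'),\qquad I_\eta=\int_0^\infty\frac{\Psi_v(0)-e^{-\eta u^2}\Psi_v(u)}{u^2}\,du.$$

**Proposition 3.** *Consider a sequence of problems (5) with $\phi$ bounded and $b$ in a compact subset of $(0,\infty)^s$. Suppose that $\mu\to\infty$ locally uniformly in the interior of $\mathcal E$, and $\mu\to0$ locally uniformly outside $\mathcal E$. If $0\le\eta\to0$, then $I_\eta\to-\infty$.*

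*Proof.* Suppose that $I_\eta$ is bounded below along a subsequence.

*Step 1: the limit.* Passing to a further subsequence, $b\to b^\infty$ and $g\to g^\infty$ weakly in $\mathcal H$, hence boundedly and pointwise. The loss in (5) is bounded, so $g^\infty=f^*$ on $\mathcal E$. By (7), $\nu$ converges to the distribution $\nu^\infty=\langle g^\infty,\cdot\rangle_{b^\infty}$, and $\nu^\infty$ is supported in $\mathcal E$.

Lemma 4 gives $\Psi_v(u)\ge e^{-Cu^2}\Psi_v(0)$. Since $\Psi_v(0)\le\phi$, splitting the integral at $u=1$ gives
$$I_\eta\le C-\int_1^\infty e^{-\eta u^2}\Psi_v(u)u^{-2}du.$$
By Cauchy–Schwarz in $\mathcal H$, we have $|\int\zeta e^{-iuv^\top y}d\nu|^2\le\|\zeta\|_b^2\Psi_v(u)$. Fatou's lemma therefore yields
$$\int_1^\infty|\hat\nu^\infty(uv)|^2u^{-2}du<\infty.$$
Let $\nu_v$ be the image of $\nu^\infty$ under $y\mapsto v^\top y$. It is real and compactly supported, so this bound says that $\nu_v\in H^{-1}(\mathbb R)$. We show that this is impossible, writing $b$ for $b^\infty$.

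*Step 2: the limit near a boundary point.* Let $G=P_bg^\infty\in L^2$. By (8), $\nu^\infty$ is a positive multiple of $\prod_i(b_i-\partial_{y_i})G$. Taking Fourier transforms shows that $G$ is a multiple of the convolution of $\nu^\infty$ with $\prod_ie^{b_iy_i}1\{y_i<0\}$. Hence $G$ is supported in $\mathcal E-\mathbb R_+^s$.

The maximum of $v^\top y$ on $\mathcal E$ is $1$, attained only at $y^*=\Sigma_Sv$. Suppose that $y=z-z'$, with $z\in\mathcal E$, $z'\ge0$ and $v^\top y>1-\delta$. Since $v>0$, the segment from $z$ to $y$ is close to $y^*$ when $\delta$ is small. On that segment the gradient of $x^\top\Sigma_S^{-1}x$ is close to $2v$, so it has positive entries. The quadratic form thus decreases from $z$ to $y$, and $y\in\mathcal E$. Consequently
$$G=(P_bf^*)\,1_{\mathcal E}\quad\text{a.e. on }\{v^\top y>1-\delta\}.$$
Because $y^*\ge0$ and $y^*\ne0$,
$$P_bf^*(y^*)=\Big(\prod_lb_l\Big)\sum_i\theta_i\Big((y_i^*)^d+\frac d{b_i}(y_i^*)^{d-1}\Big)>0.$$

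*Step 3: the singularity.* The image of $(P_bf^*)1_{\mathcal E}\,dy$ under $y\mapsto v^\top y$ has density
$$m(t)=(1-t^2)_+^{(s-1)/2}\,m_0(t).$$
Here $m_0$ is a polynomial, because odd moments about the center of each slice vanish. By Step 2, $m_0(1)>0$. For $\varphi\in C_c^\infty(1-\delta,\infty)$, Step 2 also gives
$$\nu_v(\varphi)=c\int m(t)\prod_i\Big(v_i\frac d{dt}+b_i\Big)\varphi(t)\,dt.$$
Near $t=1$, then, $m$ solves a constant coefficient differential equation of order $s$ whose right side is in $H^{-1}$. It follows that $m\in H^{s-1}_{\rm loc}$ there.

Since $m$ vanishes for $t>1$, Taylor's formula and Cauchy–Schwarz give
$$|m(t)|\le C(1-t)^{s-3/2}\|m^{(s-1)}\|_{L^2(t,1)}=o\big((1-t)^{s-3/2}\big)\qquad(t\uparrow1).$$
But $m(t)\asymp(1-t)^{(s-1)/2}$, and $(s-1)/2\le s-3/2$ for $s\ge2$. This is a contradiction. ∎

### 5.3 Proof of Theorem 1A

*Part 1.* Taking $b=\mathbf 1$ and $g=\zeta f^*$ in (5) shows that $\min\Phi\le CR^{2d}$. Let $\beta$ be a global minimizer. By Lemma 2, $\Phi[\bar k]\le CR^{2d}$. Apply Lemma 3 to the kernel $\bar k(R\,\cdot)$:
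$$c\le\bar k(0)-\bar k(Rh\mathbf e_i)\le hR\beta_i+\tfrac12h^2R^2\kappa\,\mathbb E[Te^{-T}].$$
If $R^2\kappa$ is below a small constant, then $\beta_i\ge c'/R$ for all $i\in S$. Decreasing that constant also ensures $s\kappa\le\frac12\min_{i\in S}\beta_i^2$.

Keep $\beta_S$ fixed and let $\beta_{S^c}\ge0$ be arbitrary. By Lemma 4, the Fourier transform of $\bar k$ is at most $\mathbb E[e^{-T/2}]\,\hat k_{\beta_S}$. Moreover $\mathbb E[e^{-T/2}]=\mathbb E[k_{\beta_{S^c}}(W)]$. Inserting the optimal $w$ for $(\beta_S,0)$ into (3) gives
$$\Phi(\beta_S,\beta_{S^c})\ge\Phi(\beta_S,0)+\big(1-\mathbb E\,k_{\beta_{S^c}}(W)\big)\,\mathcal N(\beta_S,0).$$
In particular $\Phi(\beta_S,0)\le CR^{2d}$, so $\mathcal N(\beta_S,0)>0$ by Lemma 3. The minimizer must therefore have $\beta_{S^c}=0$, and there $\partial_j\Phi\ge\mathcal N\,\mathbb E|W_j|>0$.

*Part 2.* If the claim fails, there is a sequence of designs with sparse stationary points along which $R\to\infty$ and $R\vartheta_j\to\infty$. We have $a_j=\pm\vartheta_jv$. Lemma 1 and a change of variables give
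$$\partial_j\Phi=\frac2\pi R^{2d+1}\vartheta_j\,I_\eta,\qquad\eta=\frac{\sigma_j^2}{R^2\vartheta_j^2}\to0.$$
By Propositions 2 and 3, this is eventually negative, which contradicts stationarity. ∎

### 5.4 Proof of Theorem 1C

The variables $X_3$ and $Y$ have the same law, and $\mathbb E[\varphi(X_3)|X_S]=\vartheta\varphi(Y)$ for centered $\varphi$. Hence the maximal correlation is $\vartheta$.

At sparse points, $\Phi$ already has the form (5), with $R=1$, with $\mathcal E$ the unit disk, and with $\mu=1_{\mathcal E}/(\pi\lambda)$. Take any sequence of $S$-stationary points as $\lambda\to0$. Step 1 of Appendix A.1 applies with all tail terms equal to zero. Since $b_i\le M$, it gives $\phi\le C$. Then $g\to f^*$ in $L^2(\mathcal E)$, and the proof of Lemma 3 gives $b_i\ge c$. So Proposition 3 applies with $v=(1,1)/\sqrt2$.

Let $H(y)=\mathbb E|v^\top y-Y|$. This function is $C^2$, because $Y$ has a continuous density. Conditioning on the two coins in (4),
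$$\partial_3\Phi=\frac{2\vartheta^2}\pi I_0+2\vartheta(1-\vartheta)\langle g,\zeta Hg\rangle_b+(1-\vartheta)^2\,\mathbb E|Y-Y'|\,\|g\|_b^2.$$
For $s=2$, multiplication by a compactly supported $C^2$ function is bounded on $\mathcal H$. The last two terms are therefore bounded, while $I_0\to-\infty$. ∎

## 6 The Structure of the Gaussian Objective

We work in the setting of Theorem 1B. For a positive definite $s\times s$ matrix $B$, let $k_B(z)=e^{-z^\top Bz}$ and $\Phi(B)=\Phi[k_B]$. The gradient of $\Phi(B)$ is the matrix $D$ of Section 4.2, formed with $k_B$.

### 6.1 An exact formula

Write the eigenvalues of $B$ as $\mathsf b(t_1),\dots,\mathsf b(t_s)$, where
$$\mathsf b(t)=\frac1{8\sinh^2(t/2)},\qquad \mathsf b'(t)=-\mathsf b(t)\coth(t/2).$$
Let $\tilde\theta$ be the coordinates of $\theta$ in an orthonormal eigenbasis. Let $\varsigma(x)=1/(1+e^{-x})$ and $L'=L+\sum_l\log(1-e^{-t_l})$. For $n\in\mathbb Z_{\ge0}^s$ put
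$$c_n=\prod_l\binom{2n_l}{n_l}4^{-n_l},\qquad A_n=L'-2n^\top t.$$
Define
$$\psi_t(\tau)=2\sinh\tau\,\prod_l\sqrt{\coth(t_l/2)}\ \sum_nc_n\sum_{m\ge0}\varsigma\big(A_n-(2m+1)\tau\big).\tag{9}$$

**Lemma 5.** *We have $\Phi(B)=\sum_i\tilde\theta_i^2\psi_t(t_i)$. The same formula with $\varsigma^2$ in place of $\varsigma$ gives $\mathcal N(B)$. In the eigenbasis, for $i\ne l$,*
$$D_{il}=\tilde\theta_i\tilde\theta_l\,\psi_t'(\tau)/\mathsf b'(\tau)\quad\text{for some }\tau\text{ between }t_i\text{ and }t_l.\tag{10}$$

*Proof.* In one dimension put $r=e^{-t}$ and $\alpha=\coth(t/2)$, and let $h_n$ be the orthonormal Hermite polynomials. By Mehler's formula, the kernel $e^{-\mathsf b(t)(x-x')^2}$ has eigenvalues $(1-r)r^n$ on $L^2(N(0,1))$. Its eigenfunctions are
$$\varphi_n(x)=\alpha^{1/4}e^{-(\alpha-1)x^2/4}h_n(\sqrt\alpha x).$$
Gaussian integration shows that the only nonzero coefficients of $1$ and $x$ are
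$$\langle1,\varphi_{2n}\rangle^2=(1-r^2)^{1/2}c_nr^{2n},\qquad\langle x,\varphi_{2n+1}\rangle^2=(1-r^2)^{3/2}(2n+1)c_nr^{2n}.$$
Taking tensor products in the eigenbasis of $B$,
$$\langle x_i,(K+\lambda)^{-1}x_i\rangle=2\sinh t_i\prod_l\sqrt{\coth(t_l/2)}\sum_n(2n_i+1)c_n\,\varsigma(A_n-t_i).\tag{11}$$
This equals $\psi_t(t_i)$, by the one-dimensional identity $(2n+1)c_n=\sum_{m\le n}c_m$. Terms involving two different coordinates vanish by parity. Replacing $(K+\lambda)^{-1}$ by $K(K+\lambda)^{-2}$ replaces $\varsigma$ by $\varsigma^2$.

Rotating $B$ has the same effect on $\Phi$ as rotating $\theta$ in the opposite direction. Differentiating this identity in the $(i,l)$ plane gives
$$\big(\mathsf b(t_i)-\mathsf b(t_l)\big)D_{il}=\tilde\theta_i\tilde\theta_l\big(\psi_t(t_i)-\psi_t(t_l)\big).$$
Cauchy's mean value theorem yields (10) when $t_i\ne t_l$. Continuity covers equality. ∎

### 6.2 The optimal weights

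The next two lemmas are proved in Appendices A.2 and A.3. Put $\Lambda=L^{s/2+1}/(2^{s/2}\Gamma(s/2+2))$.

**Lemma 6.** *As $\lambda\to0$, uniformly for $t_1,\dots,t_s,\tau$ in compact subsets of $(0,\infty)$,*
$$\psi_t(\tau)\sim\Lambda\frac{\sinh\tau}\tau\prod_l\sqrt{\frac{\coth(t_l/2)}{t_l}},\qquad\mathcal N(B)\sim\Phi(B),$$
$$\coth\tau-\frac1\tau-\frac12-o(1)\le\frac{\psi_t'(\tau)}{\psi_t(\tau)}\le\coth\tau.$$

**Lemma 7.** *The equation $\coth t-1/t=\frac s2(1/t+1/\sinh t)$ has a unique positive root $t_*$, and*
$$\max\{2.3,\ s/2+1\}<t_*<s/2+2.$$
*Let $\Phi_*$ be the minimum of $\Phi$ over sparse points of $\mathcal B$. Suppose that such a point satisfies $\Phi(\beta)\le e^\gamma\Phi_*$ with $\gamma\in[0,1]$. For small $\lambda$ we can write $\beta_i=\mathsf b(t_i)$ for $i\in S$, and uniformly*
$$\sum_i\big(t_i/t_*-1-\log(t_i/t_*)\big)\le2\gamma+o(1).$$

### 6.3 Proof of Theorem 1B

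*Part 1.* All constants in this part are absolute. Let $\beta$ be a global minimizer.

*Step 1: the signal weights.* Since $\mathrm{Cov}(X_S|X_{S^c})\succeq(1-\vartheta^2)I$, we can write $X_S=\sqrt{1-\vartheta^2}Z+V$, with $Z$ standard normal and independent of $(V,X_{S^c})$. Condition on $(V,X_{S^c})$, regard the fitted function as a function of $Z$, and take its odd part. Its norm does not increase, and neither does its error against the odd part of the target. Thus
$$\Phi_*\ge\Phi(\beta)\ge(1-\vartheta^2)\,\Phi\big((1-\vartheta^2)\beta_S,0\big).$$
Apply Lemma 7 with $\gamma=-\log(1-\vartheta^2)$. If $\vartheta\le ce^{-s/4}$, then $\gamma t_*^2\le Cc^2$. For small $c$, the parameters of $(1-\vartheta^2)\beta_S$ therefore satisfy $|t_i-t_*|\le1$. Hence $\beta_i\asymp e^{-s/2}$ for $i\in S$.

*Step 2: the averaged kernel.* Fix $B=\mathrm{diag}(\beta_S)$ and let $\beta_{S^c}\ge0$ be arbitrary. Put $\delta=\mathbb Ee^{-T}$. Tilting the law of $\Omega$ by $e^{-T}/\delta$ leaves it centered and Gaussian. So $\bar k=\delta k_{B+Q}$, where $2Q$ is the tilted covariance of $\xi$.

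Let $x_l/2$ be the eigenvalues of the covariance of $\Sigma_W^{1/2}\Omega$. Then $\delta=\prod_l(1+x_l)^{-1/2}$, and the tilted eigenvalues are $x_l/(2+2x_l)$. Using (2),
$$\|Q\|\le\kappa/4,\qquad\mathrm{tr}\,Q\le\kappa\ell/2,\qquad\text{where }\ell=\min\{\log(1/\delta),s\}.$$

*Step 3: the gain from $Q$.* On the segment from $B$ to $B+Q$, all eigenvalues have order $e^{-s/2}$. Their parameters $t_i$ lie in an interval of bounded length that is bounded away from zero. By Lemma 6, $|\psi_t'|\le C\psi_t$ on this interval. Since $\Phi$ is an average of values of $\psi_t$ there, also $\psi_t\le C\Phi$. Hence (10) gives $|D_{il}|\le Ce^{s/2}|\tilde\theta_i\tilde\theta_l|\Phi$.

For the diagonal entries, differentiate (11) and use $0\le\varsigma'\le\varsigma$. This gives
$$\partial_{t_i}\Phi\le\big(\coth t_i+(e^{t_i}-1)^{-1}\big)\Phi,$$
so $D_{ii}\ge-Ce^{s/2}\Phi$. Since $|\tilde\theta|=1$, we conclude that $D\succeq-Ce^{s/2}\Phi I$. Integrating along the segment,
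$$\Phi(B+Q)\ge\Phi(B)\exp(-Ce^{s/2}\kappa\ell).$$

*Step 4: the cost of $\delta$.* The derivative of $\log\Phi[e^{-u}k_{B+Q}]$ in $u$ equals $\mathcal N/\Phi$ evaluated at ridge $e^u\lambda$. It is always nonnegative, and by Lemma 6 it is at least $1/2$ for $0\le u\le s$. For small $c$, Lemma 2 and Step 3 now give
$$\Phi(\beta_S,\beta_{S^c})\ge e^{\ell/2}\Phi(B+Q)\ge e^{\ell/4}\Phi(\beta_S,0).$$
We have $\ell>0$ unless $\beta_{S^c}=0$. Along the $j$th axis, $\ell=\frac12\log(1+4\sigma_j^2\beta_j)$ near zero. Hence the objective selects $S$.

*Part 2.* Suppose that a global minimizer is sparse. Lemma 7 with $\gamma=0$ gives $t_i\to t_*$. Since $\mathsf b(t_*)<1\le M$, we have $D_{ii}=0$. By Lemmas 1, 5 and 6,
$$\frac{\partial_j\Phi}{\Phi}\le2\sigma_j^2-\vartheta_j^2\Big(1-\frac1s\Big)\frac{\coth t_*-1/t_*-1/2-o(1)}{|\mathsf b'(t_*)|}.$$
The bound $t_*>2.3$ gives $\coth t_*-1/t_*-1/2>0.085$. With $r=e^{-t_*}$, the two lower bounds on $t_*$ give
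$$|\mathsf b'(t_*)|=\frac{r(1+r)}{2(1-r)^3}\le0.28\,e^{-s/2}.$$
For small $\lambda$ we obtain $\partial_j\Phi/\Phi\le2\sigma_j^2-0.15\,e^{s/2}\vartheta_j^2$. This is negative when $\vartheta_j^2\ge16e^{-s/2}\sigma_j^2$, which contradicts minimality. ∎

## 7 Statistical Implications

More data does not repair these failures.

**Corollary 1.** *Fix a distribution and a value of $\lambda$ covered by one of Theorems 1A–1C. Almost surely, the same conclusion holds for the empirical objective for all large sample sizes. In the settings of Theorem 1A(2) and Theorem 1C, the empirical projected gradient flow then satisfies, from every initialization,*
$$\mathrm{supp}(\tilde\beta(t))\not\subseteq S\quad\text{for all large }t.$$

*Proof.* The empirical objective converges to $F_\lambda$ in $C^1(\mathcal B)$ (Appendix B). Limits of empirical minimizers are therefore population minimizers, and limits of empirical stationary points are population stationary points. The sparse points form a compact set, so the negative statements transfer.

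If $F_\lambda$ selects $S$, empirical minimizers eventually have positive signal weights and positive noise derivatives. Their noise weights must then vanish. Finally, every limit point of projected gradient flow for a smooth objective on a box is stationary, so none is sparse. ∎

**Example 1 (Autoregressive features).** Let $q=1$ and $\mathrm{Cov}(X_i,X_j)=\rho^{|i-j|}$ with $0<|\rho|<1$.

- For $S=\{1,2\}$, each noise variable has $a_j=\rho^{j-2}\mathbf e_2$. By Propositions 1 and 2, for small $\lambda$ every $S$-stationary point is stationary, with strictly positive noise derivatives. Both correlation experiments in Section 7.1 of JLR have the special form covered by Proposition 1.
- For $S=\{1,3\}$, we have $a_2=\frac\rho{1+\rho^2}(1,1)$. Theorem 1A(2) applies with $v=(1,1)$ for all small $\lambda$. The irrepresentable condition holds here, since $2|\rho|/(1+\rho^2)<1$.

## 8 Discussion

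Self-penalization originates with Liu and Ruan (2020) and JLR. The closest later work is Ruan, Liu and Jordan (2025). They prove that global minimizers of the KRR objective discard noise, and that predictive stationary points discard Gaussian noise. Both results assume independence between signal and noise. Our positive statements extend exact selection by global minimizers to correlated designs in the models above. Theorem 1A(2) shows that the result on stationary points does not extend to any fixed positive level of correlation, even for Gaussian noise.

Chen, Li, Liu and Ruan (2023) learn a full linear transformation and handle general Gaussian covariances through its invariance. Coordinate weights lack that invariance. In Theorem 1B, the correlated variable is useful because it supplies off-diagonal entries that a diagonal weight matrix cannot. Li and Ruan (2025) identify two competing effects in the first variation at degenerate transformations, much like the two terms of Lemma 1. We know of no earlier threshold for correlation in the KRR objective.

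Several tools are borrowed. The Fourier representation of $|z|$ was applied to (4) by Ruan, Liu and Jordan (2021). Lemma 2 adapts JLR's factorization for independent noise. The Gaussian kernel eigenbasis is classical (Zhu et al., 1998). Minimal extensions whose dual distributions live on a compact set also appear in the theory of magnitude (Meckes, 2015).

Our results concern exact zeros. The false weights may be very small, and we do not rule out removing them by thresholding. We have not estimated $\lambda_0$ or treated mixtures of exponential kernels. Theorem 1B concerns global minimizers only, and other stationary points may tolerate more correlation.

## Appendix A. Deferred Technical Proofs

### A.1 Proof of Proposition 2

For positive $b$, let $\mathcal M(d\omega)=(2\pi)^{-s}|\hat g|^2\hat k_b^{-1}d\omega$. This measure has mass $\|g\|_b^2$. Differentiating (5) with its minimizer held fixed gives
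$$b_i\,\partial_i\phi=\int\frac{b_i^2-\omega_i^2}{b_i^2+\omega_i^2}\,d\mathcal M.\tag{12}$$
In particular $|b_i\partial_i\phi|\le\phi$. By continuity, this bound holds for all $b\ge0$.

*Step 1: at an $S$-stationary point, $\phi\le C\prod_l(1+b_l)^2$.* Zero weights are allowed in this step. Fix $i$. Either $\partial_i\phi\ge0$ or $b_i=MR\ge1$, so in both cases $-\partial_i\phi\le\phi$.

Let $\mathsf k(y)$ be the canonical feature map of the kernel in the other coordinates. It has norm one. For $x\ne0$ define
$$U(x)=\int e^{-b_i|x-y_i|}\mathsf k(y)\,d\nu,\qquad V(x)=\int_{y_i/x>1}e^{-b_i|x-y_i|}\mathsf k(y)\,d\nu.$$
The vector $U(x)$ is the restriction of $g$ to $\{y_i=x\}$, so $\|U(x)\|\le\sqrt\phi$.

The quantity $|t-t'|e^{-b_i|t-t'|}$ is the integral of $e^{-b_i|x-t|}e^{-b_i|x-t'|}$ over $x$ between $t$ and $t'$. Hence (4) becomes
$$\partial_i\phi=2\int\langle V,U-V\rangle\,dx.$$
Let $J^2=\int\|V\|^2dx$. By (6) and (7),
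$$\int\|V\|\,dx\le2J+\int_{|y_i|>2}|y_i|\,d|\nu|\le2J+\sqrt\phi.$$
It follows that $J^2\le\sqrt\phi\,(2J+\sqrt\phi)+\phi/2$, and so $J\le3\sqrt\phi$.

Choose $\varphi_1\in C_c^\infty(\mathbb R)$ equal to $t^d$ on $[-2,2]$. Let $\varphi_2(y)=\prod_{l\ne i}e^{-b_l(|y_l|-2)_+}$, whose squared kernel norm is $\prod_{l\ne i}(1+2b_l)$. Since $\varphi_1(0)=0$,
$$\varphi_1(t)=\int_{t/x>1}e^{-b_i|t-x|}\big(\mathrm{sgn}(x)\varphi_1'(x)+b_i\varphi_1(x)\big)dx.$$
Therefore
$$\Big|\int\varphi_1(y_i)\varphi_2(y)\,d\nu\Big|=\Big|\int\big(\mathrm{sgn}(x)\varphi_1'+b_i\varphi_1\big)\langle V,\varphi_2\rangle\,dx\Big|\le C\sqrt\phi\prod_l(1+b_l).$$
The difference $y_i^d-\varphi_1\varphi_2$ vanishes on $[-2,2]^s$. By (6) and (7), its integral against $\nu$ is at most $\sqrt\phi$ in absolute value. Summing over $i$ in $\phi=\int f^*d\nu$ proves the claim.

Since $b_l\le MR$, Step 1 gives $\phi\le R^C$. Lemma 3 then gives
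$$\|g\|_b^2\ge c,\qquad b_i\ge c/\phi\ge R^{-C}.\tag{13}$$

*Step 2: the weights are bounded.* Suppose that $b_1\to\infty$ along a sequence of $S$-stationary points with $R\to\infty$. For $i=1$, the integral in (12) is nonpositive. Its integrand exceeds $3/5$ on $\{|\omega_1|<b_1/2\}$ and is at least $-1$ elsewhere. So at least $3/8$ of the mass of $\mathcal M$ lies in $\{|\omega_1|\ge b_1/2\}$. We remove this mass to obtain a better fit than $g$.

Fix $\delta>0$ so small that $\alpha=(1+\delta)/(1-3\delta)$ satisfies $1<\alpha^{2d+s}\le4/3$. Choose $\chi\in C_c^\infty(\delta\mathcal E)$ with $0\le\hat\chi\le1$ and $\chi*f^*=f^*$. For example, take $\hat\chi=1-(1-\hat\chi_0)^d$, where $\chi_0$ is a smooth even density with small support and $\hat\chi_0\ge0$. Because $\hat\chi$ vanishes at infinity, $g_1=\chi*g$ satisfies
$$\|g_1\|_b^2\le(5/8+o(1))\|g\|_b^2.$$

By (6), $g-f^*$ is $O(e^{-cR^2})$ in $L^2((1-\delta)\mathcal E)$. Hence $g_1-f^*$ and its derivatives of order at most $s$ are uniformly $O(e^{-cR^2})$ on $(1-2\delta)\mathcal E$. Take a smooth cutoff $\zeta_1$ supported in that set and equal to one on $(1-3\delta)\mathcal E$. Put $g_2=g_1+\zeta_1(f^*-g_1)$. Since $R^{-C}\le b_i\le MR$, formula (8) gives $\|g_2-g_1\|_b=o(1)$.

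Finally put $g_3(y)=\alpha^dg_2(y/\alpha)$. It equals $f^*$ on $(1+\delta)\mathcal E$, and (8) gives $\|g_3\|_b^2\le\alpha^{2d+s}\|g_2\|_b^2$. Since $\|g_3\|_\infty\le\|g_3\|_b\le R^C$, its loss in (5) is $o(1)$ by (6). Thus
$$\|g\|_b^2\le\phi\le(5/6+o(1))\|g\|_b^2+o(1),$$
which contradicts (13).

So $b_i\le C$ for all $i$. Step 1 now gives $\phi\le C$, and (13) gives $b_i\ge c$. ∎

### A.2 Proof of Lemma 6

We use Karamata's theorem (Feller, 1971, XIII.5). If a measure on $[0,\infty)$ has Laplace transform asymptotic to $Cu^{-a}$ as $u\downarrow0$, then its mass on $[0,x]$ is asymptotic to $Cx^a/\Gamma(a+1)$ as $x\to\infty$.

Since $\sum_nc_ne^{-2un^\top t}=\prod_l(1-e^{-2ut_l})^{-1/2}$, the theorem gives
$$\sum_{2n^\top t\le x}c_n\sim\frac{x^{s/2}}{\Gamma(s/2+1)\prod_l\sqrt{2t_l}}.$$
The left side is monotone in each $t_l$, so this is locally uniform in $t$. Integration yields
$$\sum_nc_n(A_n)_+\sim\Lambda\prod_lt_l^{-1/2},\qquad\sum_nc_n\min\{1,e^{A_n/2}\}=O(L^{s/2}).\tag{14}$$

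For real $x$, uniformly for $\tau$ in a compact set,
$$\sum_{m\ge0}\varsigma(x-(2m+1)\tau)=\frac{x_+}{2\tau}+O(\min\{1,e^{x/2}\}).$$
The same holds for $\varsigma^2$. With (9) and (14), this proves both asymptotic formulas.

The function $\varsigma'$ is unimodal, with integral $1$ and maximum $1/4$. Its sum over a grid of spacing $2\tau$ is therefore at most $\frac14+\frac1{2\tau}$. Using $(2m+1)\tau\le x_++|x-(2m+1)\tau|$, we get
$$0\le\sum_m(2m+1)\varsigma'(x-(2m+1)\tau)\le\Big(\frac12+\frac1\tau\Big)\frac{x_+}{2\tau}+O(\min\{1,e^{x/2}\}).$$
Differentiating (9) in $\tau$ and applying (14) gives the derivative bounds. ∎

### A.3 Proof of Lemma 7

The left side of the equation increases from $0$ to $1$, and the right side decreases from $\infty$ to $0$. So the root is unique. At $t=2.3$ the left side is below $0.59$ and the right side exceeds $0.63$.

Multiplying by $t$ gives $t\coth t-1=\frac s2(1+t/\sinh t)$. At $t=s/2+1$ the left side equals $s/2+te^{-t}/\sinh t$, which is smaller than the right side. At $t=s/2+2$ it is larger, because $t(t-2)<\sinh t$.

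Next we show that the $t_i$ stay in a compact set. Lemma 6 gives $\Phi(\beta)\le C\Lambda$. The constraint $\beta_i\le M$ bounds each $t_i$ below, so $L'=L+O(1)$. Let $\beta_1$ be the smallest signal weight. Direct integration gives $\langle x_1,Kx_1\rangle\le2\beta_1$. By parity and Jensen's inequality,
$$s\,\Phi(\beta)\ge\langle x_1,(K+\lambda)^{-1}x_1\rangle\ge(\lambda+2\beta_1)^{-1}.$$
Thus $\beta_1>0$ and $t_1=O(\log L)$.

In (11), keep the terms with $(2\sum_ln_l+1)t_1\le L'$. Each has $\varsigma\ge1/2$. Generating functions give
$$\sum_{n_1+\dots+n_s\le m}(2n_1+1)c_n=\binom{m+s/2+1}m.$$
Hence $\Phi(\beta)\ge ce^{t_1}(L/t_1)^{s/2+1}$. Comparing with $C\Lambda$ shows that $t_1=\max_it_i$ is bounded.

Define
$$\Xi(t)=\frac1s\log\frac{\sinh t}t+\frac12\log\coth\frac t2-\frac12\log t.$$
Lemma 6 and the AM–GM inequality give
$$\log(\Phi(\beta)/\Lambda)\ge\sum_i\Xi(t_i)-o(1),\qquad\log(\Phi_*/\Lambda)\le s\,\Xi(t_*)+o(1).$$
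We have $\Xi'(t_*)=0$, and the first two terms of $\Xi$ are convex. Therefore
$$\Xi(t)-\Xi(t_*)\ge\tfrac12\big(t/t_*-1-\log(t/t_*)\big),$$
and the lemma follows. ∎

## Appendix B. Concentration

Fix $\lambda$. We show that the empirical objective converges to $F_\lambda$ almost surely in $C^1(\mathcal B)$.

The population fit $f_\beta(x)=\mathbb E[w(X)k_\beta(x-X)]$ is bounded and continuous in $(\beta,x)$. Let $r=Y-f_\beta(X)$. Let $\hat r$ be the empirical residual, and let $K_n$ be the empirical integral operator. Then $(K+\lambda)r=\lambda Y$ and $(K_n+\lambda)\hat r=\lambda Y$. In the empirical $L^2$ norm, it follows that
$$\|\hat r-r\|_n\le\lambda^{-1}\|Kr-K_nr\|_n.$$

The functions $r\,k_\beta(x-X)$ are continuous in $(\beta,x)$ and have the integrable envelope $|Y|+C$. By the uniform law of large numbers, $(Kr-K_nr)(x)\to0$ uniformly over $\beta\in\mathcal B$ and $x$ in any compact set. This difference is also eventually bounded uniformly in $(\beta,x)$. Hence $\sup_\beta\|\hat r-r\|_n\to0$ almost surely.

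The empirical objective and its partial derivatives are
$$\tfrac12\widehat{\mathbb E}[\hat rY]\qquad\text{and}\qquad\tfrac1{2\lambda}\widehat{\mathbb E}\big[\hat r\hat r'k_\beta(X-X')|X_j-X_j'|^q\big].$$
By Cauchy–Schwarz, replacing $\hat r$ by $r$ changes them by $o(1)$ uniformly in $\beta$. The resulting average and V-statistic have kernels that are continuous in $\beta$ and have integrable envelopes. The strong law for U-statistics and a finite bracketing of the compact set $\mathcal B$ give uniform convergence. ∎
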